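\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\sgn}{sgn}

\title{Minimax Rates for Recovering Initial States in\\
Subdiffusion Equations with Strong Absorption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of the initial state of
$\partial_t^\alpha u-\Delta u=f(u)$, $0<\alpha<1$, from $N$ noisy values at
uniformly distributed space-time points, when $f$ is known but need not be
Lipschitz. For the absorption law $f(u)=-\sgn(u)|u|^q$, $0<q\le1$, we determine
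the minimax rate, including logarithmic factors, over $H^\gamma$-balls with
$\gamma>d/2$ and for every loss $H^\xi$ with $0\le\xi<\gamma$. The upper bound
holds for all one-sided Lipschitz $f$ with $f(0)=0$ that are uniformly locally
$q$-H\"older. It is attained by solving a variational inequality. Absorption
worsens the polynomial rate exactly when $\gamma(1-q)>2$ if $\alpha\ge1/2$, and
exactly when $\gamma(1-q)>2q$ if $\alpha<1/2$. For $q<1$ the exponent of the
rate stays bounded away from $1/2$, however smooth the initial state is. We also
show by example that the posterior contraction theorem of Lu, Zu and Jia does
not extend from Lipschitz to monotone H\"older nonlinearities.
\end{abstract}

\section{Introduction}\label{sec:intro}

The initial state of a dissipative system has to be inferred from measurements
taken while the system is forgetting it. In a linear diffusion, the speed of
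forgetting depends on frequency alone, and it fixes the degree of ill-posedness.
A reaction term can make this speed depend on amplitude as well. The standard
example is strong absorption, $f(u)=-\sgn(u)|u|^q$ with $q<1$, which removes
small states faster, relative to their size, than large ones. Statistical
accuracy is decided by small perturbations, so such a term may change the best
possible rate.

Frequentist guarantees for recovering initial states of nonlinear equations are
known for the two-dimensional Navier--Stokes system \cite{NT,KN} and for
reaction--diffusion equations with smooth reaction terms \cite{N24}; see
\cite{Nbook} for the general theory. For subdiffusion, Kow and Wang \cite{KW}
treated an unknown potential, and Wu, Yang and Zhou \cite{WYZ} proved backward
stability for Lipschitz nonlinearities and short times.

The work closest to ours is that of Lu, Zu and Jia \cite{LZJ}, whose observation
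model we use. They assume that $f$ is $C^1$ and acts as a Lipschitz map on
Sobolev balls. For $d\le3$, a compactly supported truth in $H^\gamma$ and a
rescaled Whittle--Mat\'ern prior with sufficiently regular paths in
$H^{\bar\gamma}$, $\bar\gamma<\gamma-d/2$, they prove posterior contraction in
$H^\xi$ at the rate
\begin{equation}\label{eq:LZJ}
N^{-\eta_0},\qquad
\eta_0=\frac23\cdot\frac{\gamma+1}{2\gamma+2+d}\cdot
\frac{\bar\gamma-\xi}{\bar\gamma+1}.
\end{equation}
They also prove the minimax lower bound $N^{-(\gamma-\xi)/(2\gamma+2+d)}$, and
they leave the exact rate open. Neither exponent involves $f$. The forward
problem, however, is well posed under a one-sided Lipschitz condition, which
allows strong absorption. We ask how far the hypothesis on $f$ can be weakened,
and at what cost in the rate.

We obtain three results. First, we prove that a weighted time average of the
solution is a strongly monotone function of the initial state, down to a
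prescribed resolution. This holds on $H^\gamma$-balls, $\gamma>d/2$, for the
one-sided Lipschitz, $q$-H\"older nonlinearities of Assumption~\ref{ass}. It
yields a conditional stability estimate, and an estimator whose $H^\xi$-error,
$0\le\xi<\gamma$, is of order
\[
\bigl(N\log^\iota N\bigr)^{-\frac{\gamma-\xi}{2\gamma+2\mu+d}},
\]
with $\mu=\mu(\alpha,q,\gamma)$ and $\iota\in\{0,1\}$ given in
Table~\ref{tab}. Second, we prove a matching minimax lower bound for
$f(u)=-\sgn(u)|u|^q$. For $q<1$ the degree of ill-posedness $\mu$ therefore
depends on the smoothness of the unknown, and eventually grows linearly with it.
Third, for the same $f$ we prove a lower bound for Gaussian posteriors at the
fixed truth $\theta_0=0$. It shows that the rate \eqref{eq:LZJ} fails for
sufficiently smooth priors when $q<2/3$ and $\alpha<1-q$. To our knowledge,
minimax rates for this problem with a non-Lipschitz reaction term have not been
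obtained before.

Several ingredients have earlier sources. Juditsky and Nemirovski \cite{JN}
proposed estimation by monotone variational inequalities in generalized linear
models. Monotonicity is also used to regularize deterministic inverse problems
\cite{PH,GG}. Our energy inequalities rest on the fundamental identity for
fractional derivatives, and our barrier reproduces the decay $t^{-\alpha/q}$ of
the associated ordinary differential equation; for both, see Vergara and Zacher
\cite{VZ}. Ray and Schmidt-Hieber \cite{RS} studied how a non-smooth pointwise
nonlinearity affects minimax rates in a different class of inverse problems.

Section~\ref{sec:model} fixes the model and defines the rate.
Section~\ref{sec:forward} proves the monotonicity theorem and the decay
estimates under strong absorption. Section~\ref{sec:bounds} contains the
statistical upper and lower bounds.

\section{Model, notation, and statistical formulation}\label{sec:model}

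Let $\Omega=(0,1)^d$ with $d\ge1$, and put $Q_\tau=(0,\tau)\times\Omega$. We fix
$\alpha\in(0,1)$, $q\in(0,1]$, $\gamma>d/2$ and $T,B,L>0$. Constants $c,C>0$,
and those implicit in $\simeq$, may depend on these parameters and on the loss
index $\xi$. The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$. The Dirichlet Laplacian $A=-\Delta$ has
orthonormal eigenfunctions $e_j$ and eigenvalues $\lambda_j$, and
$\|v\|_{\dot H^r}=\|A^{r/2}v\|$.

We use three standard facts about the usual Sobolev spaces $H^r(\Omega)$: the
interpolation inequality, the identity $H^{1/4}=\dot H^{1/4}$ with equivalent
norms \cite[Chapter~3 and Appendix~B]{McLean}, and the existence of one
extension operator to $\RR^d$ that is bounded on both $L^2$ and $H^\gamma$
\cite[Chapter~VI]{Stein}. As in \cite{LZJ}, the parameter set is
\[
\Theta_\gamma(B)=\{\theta\in H^\gamma(\Omega):\|\theta\|_{H^\gamma}\le B\}.
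\]

Write $\omega(t)=t^{-\alpha}/\Gamma(1-\alpha)$ and $\D v=\partial_t(\omega*v)$,
where $*$ is convolution on $(0,t)$. The Caputo derivative is
$\partial_t^\alpha u=\D(u-u(0))$. The state $u=u_\theta$ solves
\begin{equation}\label{eq:PDE}
\partial_t^\alpha u+Au=f(u)\ \text{ in }Q_T,\qquad
u=0\ \text{ on }(0,T)\times\partial\Omega,\qquad u(0)=\theta .
\end{equation}

\begin{assumption}\label{ass}
The function $f:\RR\to\RR$ is known, $f(0)=0$, and
\[
-L(r^q+r)\le f(v+r)-f(v)\le Lr\qquad\text{for all }v\in\RR,\ r>0 .
\]
\end{assumption}

Every $L$-Lipschitz function vanishing at zero satisfies this assumption. So
does, with $L=2$,
\[
f_q(u)=-\sgn(u)|u|^q .
\]

Let $S_j(t)=E_{\alpha,1}(-\lambda_jt^\alpha)$ be the Mittag-Leffler relaxation
function. Define $F(t)e_j=S_j(t)e_j$ and $E(t)e_j=-\lambda_j^{-1}S_j'(t)e_j$.
The function $S_j$ is absolutely continuous and decreasing, with $S_j(0)=1$ and
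$0\le S_j(t)\le C/(1+\lambda_jt^\alpha)$. Its Laplace transform is
$z^{\alpha-1}/(z^\alpha+\lambda_j)$; see \cite{Jin}. In particular,
\begin{equation}\label{eq:F}
\|F(t)\theta\|\le C\min\{\|\theta\|,\ t^{-\alpha}\|A^{-1}\theta\|\}.
\end{equation}
For $h\in L^2(\Omega)$ and $R\in L^2(Q_T)$, Laplace transformation shows that
$w=Fh+E*R$ satisfies
\begin{equation}\label{eq:lin}
\D w+Aw=\omega h+R,\qquad(\omega*w)(0)=0,
\end{equation}
in each eigenmode. A solution of \eqref{eq:PDE} means a function
$u\in L^2(Q_T)$ with $u=F\theta+E*f(u)$. Existence and uniqueness are proved in
Lemma~\ref{lem:wp}.

The data are $D_N=(Y_i,t_i,x_i)_{i\le N}$, where
\[
Y_i=u_\theta(t_i,x_i)+\epsilon_i .
\]
The points $(t_i,x_i)$ are uniform on $Q_T$, the errors $\epsilon_i$ are
standard normal, and all are independent. We write $\PP^N_\theta$ and
$\EE_\theta$ for the law of $D_N$ and its expectation. Since $\theta=0$ produces
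the zero solution,
\begin{equation}\label{eq:KL}
\mathrm{KL}(\PP_\theta^N,\PP_0^N)=\frac N{2T}\|u_\theta\|_{L^2(Q_T)}^2 .
\end{equation}
A prior $\Pi$ has the posterior
$d\Pi(\theta\mid D_N)\propto e^{\ell_N(\theta)}d\Pi(\theta)$, where
$\ell_N(\theta)=-\frac12\sum_i(Y_i-u_\theta(t_i,x_i))^2$.

Both of our minimax bounds are governed by one profile. For real $k\ge1$, set
\begin{equation}\label{eq:profile}
s=\gamma(1-q),\qquad
m_k(t)=\min\bigl\{1,\ k^{-2}t^{-\alpha},\ (k^{-s}t^{-\alpha})^{1/q}\bigr\},
\qquad J(k)=\int_0^1m_k(t)^2\,dt .
\end{equation}
One may think of $m_k(t)$ as the surviving fraction of a state of wavelength
$1/k$ and amplitude $k^{-\gamma}$. Its second entry describes diffusion and its
third describes absorption. With $\mu$ and $\iota$ from Table~\ref{tab}, put
\begin{equation}\label{eq:kN}
k_N=\bigl(N\log^\iota N\bigr)^{1/(2\gamma+2\mu+d)},\qquad N\ge3 .
\end{equation}

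\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{cccc}
\toprule
 & $s\le2q$ & $2q<s<2$ & $s\ge2$\\
\midrule
$\alpha\ge1/2$ & $1/\alpha$ & $1/\alpha$ & $s/(2\alpha)$\\
$q/2<\alpha<1/2$ & $2$ &
$2+\bigl(\frac1{2\alpha}-1\bigr)\frac{s-2q}{1-q}$ & $s/(2\alpha)$\\
$\alpha\le q/2$ & $2$ & $s/q$ & $s/q$\\
\bottomrule
\end{tabular}
\caption{The degree of ill-posedness $\mu$, where $s=\gamma(1-q)$. We set
$\iota=1$ if $\alpha=1/2$ and $s<2$, or if $\alpha=q/2$ and $s>2q$. Otherwise
$\iota=0$.}
\label{tab}
\end{table}

\section{Forward estimates and stability}\label{sec:forward}

We begin by computing the size of the profile.

\begin{lemma}[Size of the profile]\label{lem:J}
For each fixed $\tau>0$, uniformly in $k\ge1$,
\[
\int_0^\tau m_k^2\,dt\simeq J(k)\simeq k^{-2\mu}\log^\iota(ek).
\]
In particular, $NJ(k_N)\simeq k_N^{2\gamma+d}$.
\end{lemma}

\begin{proof}
The first comparison holds because $m_k$ is nonincreasing. Put
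\[
t_0=k^{-\max(2,s)/\alpha},\qquad
t_1=\begin{cases}
1,&s\le2q,\\
k^{-(s-2q)/(\alpha(1-q))},&2q<s<2,\\
t_0,&s\ge2.
\end{cases}
\]
On $(0,t_0)$, $(t_0,t_1)$ and $(t_1,1)$, the minimum in \eqref{eq:profile}
equals its first, second and third entry, respectively. Thus $tm_k(t)^2$ is
continuous, and on these intervals it is a multiple of a power of $t$, with
exponents $1>1-2\alpha\ge1-2\alpha/q$. Its maximum on $(0,1]$ is attained at
$t_0$ if $\alpha\ge1/2$, at $t_1$ if $q/2<\alpha<1/2$, and at $1$ if
$\alpha\le q/2$. Substitution shows that the maximum is $k^{-2\mu}$ in each
case.

By monotonicity, $J(k)\ge\max_{t\le1}tm_k(t)^2=k^{-2\mu}$. An interval with
nonzero exponent contributes at most $Ck^{-2\mu}$ to
$J(k)=\int_0^1tm_k^2\,dt/t$. For $k>1$, a nonempty interval with exponent zero
occurs exactly when $\iota=1$, and it contributes a fixed positive multiple of
$k^{-2\mu}\log k$.
\end{proof}

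Since $f$ need not be differentiable, we work with energy inequalities. The next
lemma is a form of the fundamental identity \cite[Lemma~2.2]{VZ}. We include a
proof for our class of solutions.

\begin{lemma}[Energy inequalities]\label{lem:energy}
Let $h\in L^2(\Omega)$, $R\in L^2(Q_T)$, $w=Fh+E*R$ and $0<\tau\le T$.
\begin{enumerate}
\item[(i)] With all integrals finite,
\[
\int_0^\tau\Bigl(\tfrac12\omega\|w\|^2+\|\nabla w\|^2\Bigr)dt
\le\int_0^\tau\langle\omega h+R,w\rangle\,dt .
\]
\item[(ii)] Let $\beta:\RR\to\RR$ be Lipschitz and nondecreasing with
$\beta(0)=0$, and let $\Psi(z)=\int_0^z\beta$. Let $y:[0,T]\to\RR$ be Lipschitz
with $\beta(-y(t))=0$ for all $t$. Then $z=w-y$ satisfies
\[
0\le\int_{Q_\tau}\omega\,\{z\beta(z)-\Psi(z)\}
\le\int_{Q_\tau}(\omega h+R-\D y)\,\beta(z).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For a scalar absolutely continuous function $z$ we have
$\D z=\omega z(0)+\omega*z'$. Fubini's theorem then gives, for almost every $t$,
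\[
\D z(t)=\omega(t)z(t)+\int_0^t\bigl(z(t)-z(r)\bigr)|\omega'(t-r)|\,dr .
\]
Apply this to $z$ and to $\Psi(z)$. Convexity of $\Psi$ gives
\[
\beta(z)\D z\ge\D\Psi(z)+\omega\{z\beta(z)-\Psi(z)\},
\qquad z\beta(z)\ge\Psi(z)\ge0 .
\]
Moreover, $\int_0^\tau\D\Psi(z)\,dt=(\omega*\Psi(z))(\tau)\ge0$.

Suppose first that $h$ and $R$ contain finitely many eigenmodes and that $R$ is
$C^1$ in time. Then $w$ is absolutely continuous in time. Multiply
\eqref{eq:lin} by $\beta(w-y)$, which belongs to $H^1_0(\Omega)$ at each time,
and integrate. Since
$\langle Aw,\beta(z)\rangle=\int_\Omega\beta'(z)|\nabla w|^2\ge0$, we obtain
(ii). Taking $\beta(z)=z$ and $y=0$, and keeping the gradient term, gives (i).

For such data, (i) and the Cauchy--Schwarz inequality imply
\[
\int_0^T\bigl(\omega\|w\|^2+\|\nabla w\|^2\bigr)dt
\le C\bigl(\|h\|^2+\|R\|_{L^2(Q_T)}^2\bigr).
\]
By linearity, if we approximate general data $(h,R)$, the solutions converge in
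the norm on the left. As $|\D y|\le C\omega$, every term in (i) and (ii) passes
to the limit.
\end{proof}

From now on, fix $T_*\in(0,T]$ with $\omega(T_*)\ge4L$.

\begin{lemma}[Well-posedness]\label{lem:wp}
Under Assumption~\ref{ass}, problem \eqref{eq:PDE} has a unique solution for
every $\theta\in L^2(\Omega)$. For two initial states, put
\[
h=\theta-\vartheta,\qquad w=u_\theta-u_\vartheta,\qquad
G=Lw-f(u_\theta)+f(u_\vartheta).
\]
Then $Gw\ge0$ and $|w|\ge c\min\{|G|,|G|^{1/q}\}$ pointwise. For
$0<\tau\le T_*$,
\begin{gather}
\int_0^\tau\mathcal E\,dt\le\int_0^\tau\omega\langle h,w\rangle\,dt,
\qquad\text{where }\
\mathcal E=\tfrac14\omega\|w\|^2+\|\nabla w\|^2+\langle G,w\rangle,
\label{eq:energy}\\
\int_0^\tau\omega\|w\|\,dt\le C\tau^{1-\alpha}\|h\|,\qquad
\int_0^\tau\|w\|^2dt\le C\tau\|h\|^2 .\label{eq:lip}
\end{gather}
\end{lemma}

\begin{proof}
On the $j$th mode, the map $R\mapsto E*R$ is a convolution with a nonnegative
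kernel of mass at most $1/\lambda_j$. Each such convolution is compact on
$L^2(0,T)$ and their norms tend to zero, so the map is compact on $L^2(Q_T)$.
For the equivalent norm $\|e^{-\zeta t}R\|_{L^2(Q_T)}$, $\zeta>0$, its operator
norm is at most $\sup_j(\zeta^\alpha+\lambda_j)^{-1}\le\zeta^{-\alpha}$. The
function $f$ is continuous and $|f(u)|\le L(1+2|u|)$. With $\zeta^\alpha=4L$,
the map $u\mapsto F\theta+E*f(u)$ therefore preserves a large ball, and
Schauder's theorem gives a solution.

Now consider any two solutions. Assumption~\ref{ass} gives $Gw\ge0$ and
$|G|\le L|w|^q+2L|w|$, which proves the pointwise claims.
Lemma~\ref{lem:energy}(i) with $R=Lw-G$ gives \eqref{eq:energy}, because
$L\le\omega/4$ on $(0,T_*)$. By the Cauchy--Schwarz inequality,
\eqref{eq:energy} implies
\[
\int_0^\tau\omega\|w\|^2dt\le16\|h\|^2\int_0^\tau\omega\,dt .
\]
The first bound in \eqref{eq:lip} follows by Cauchy--Schwarz again, and the
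second from $\omega\ge\omega(\tau)$ on $(0,\tau)$.

If $h=0$, then $w$ and $R$ vanish on $(0,T_*)$. The identity $w=E*R$ is then
preserved by a time shift of length $T_*$. Finitely many shifts give uniqueness
on $(0,T)$.
\end{proof}

Inequality \eqref{eq:energy} says that
$\theta\mapsto\int_0^\tau\omega u_\theta\,dt$ is monotone. We next make this
quantitative, with a bounded time weight comparable to $m_k$. Set
\[
\sigma=k^{-\max(2,s)}=t_0^\alpha,\qquad
\widetilde m_k(t)=\min\{\sigma t^{-\alpha},(k^{-s}t^{-\alpha})^{1/q}\}.
\]
Then $\widetilde m_k=\sigma t^{-\alpha}\ge1=m_k$ on $(0,t_0]$, and
$\widetilde m_k=m_k$ on $[t_0,\infty)$. For $\Lambda\ge1$ define
\begin{equation}\label{eq:Phi}
p_k=\min\{\Lambda,\widetilde m_k\}\,\mathbf 1_{(0,T_*)}\le\Lambda m_k,
\qquad
\Phi_k(\theta)=\int_0^{T_*}p_k(t)u_\theta(t)\,dt .
\end{equation}

\begin{theorem}[Monotonicity and conditional stability]\label{thm:mono}
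There are $\Lambda\ge1$ and $c>0$ with the following property. For every $f$
satisfying Assumption~\ref{ass}, every $k\ge1$, and all
$\theta,\vartheta\in\Theta_\gamma(B)$ with
$\|\theta-\vartheta\|\ge k^{-\gamma}$,
\begin{equation}\label{eq:mono}
\langle\Phi_k(\theta)-\Phi_k(\vartheta),\theta-\vartheta\rangle
\ge cJ(k)\|\theta-\vartheta\|^2 .
\end{equation}
Moreover, if $\theta,\vartheta\in\Theta_\gamma(B)$ and
$a=\|\theta-\vartheta\|\in(0,1]$, then
\begin{equation}\label{eq:stab}
\|u_\theta-u_\vartheta\|_{L^2(Q_T)}
\ge c\,a^{1+\mu/\gamma}\log^{\iota/2}(e/a).
\end{equation}
\end{theorem}

\begin{proof}
We use the notation of Lemma~\ref{lem:wp}, put $a=\|h\|\ge k^{-\gamma}$, and
drop the index $k$. Time integrals without limits are over $(0,T_*)$.

\emph{Step 1: a weighted energy inequality.}
The function $\rho(t)=t^\alpha\widetilde m(t)$ is positive, bounded and
nonincreasing. On $(0,T_*)$ it is therefore a positive mixture of indicators of
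intervals $(0,\tau)$ with $\tau\le T_*$. Hence \eqref{eq:energy} gives
\begin{equation}\label{eq:s1}
\int\rho\,\mathcal E\,dt
\le\frac1{\Gamma(1-\alpha)}\int\widetilde m\,\langle h,w\rangle\,dt .
\end{equation}
Put $I=\int\rho m\omega\,dt<\infty$. Since $\widetilde m\ge m$, we have
$I\ge cJ(k)$. The next two steps show that
$\int\rho\,\mathcal E\,dt\ge ca^2I$.

\emph{Step 2: testing the equation.}
We have $\|h\|_{H^\gamma}\le2B\le2Bk^\gamma a$, so interpolation gives
$\|h\|_{\dot H^{1/4}}\le Ck^{1/4}a$. Let $\psi$ be the projection of $h$ on the
modes with $\lambda_j\le K^2k^2$. Then $\|h-\psi\|\le CK^{-1/4}a$. For a
sufficiently large constant $K$,
\begin{equation}\label{eq:psi}
\langle h,\psi\rangle\ge a^2/2,\qquad\|\psi\|\le a,\qquad
\|\nabla\psi\|\le Kka .
\end{equation}
By \eqref{eq:lin}, the function $z=\langle w,\psi\rangle$ satisfies
\begin{equation}\label{eq:tested}
\omega\langle h,\psi\rangle
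=\D z-Lz+\langle\nabla w,\nabla\psi\rangle+\langle G,\psi\rangle .
\end{equation}

Let $\varphi(t)=\rho(t)m(t)(1-t/T_*)$. The product $\rho m$ is nonincreasing,
constant near zero, and piecewise a multiple of a power with exponent in
$[-2\alpha/q,0]$. Thus $\varphi$ is Lipschitz, $\varphi(T_*)=0$, and
$|\varphi'(t)|\le C\rho(t)m(t)/t$. Integration by parts and Fubini's theorem
give
\[
\Bigl|\int\varphi\,\D z\,dt\Bigr|
\le\int|z(r)|\int_r^{T_*}\omega(t-r)|\varphi'(t)|\,dt\,dr
\le C\int\rho m\omega\,|z|\,dr ,
\]
where we used $\int_r^\infty\omega(t-r)\,dt/t=C\omega(r)$. Also
$\int\varphi\omega\,dt\ge I/4$, because $\rho m\omega$ is nonincreasing.
Multiply \eqref{eq:tested} by $\varphi$, integrate, and use \eqref{eq:psi} and
$L\le\omega$. This yields
\[
aI\le C\int\rho m\bigl(\omega\|w\|+k\|\nabla w\|+\|G\|\bigr)dt .
\]
The Cauchy--Schwarz inequality for the measure $\rho m\omega\,dt$ now gives
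\begin{equation}\label{eq:s2}
a^2I\le C_1\int\rho\Bigl(m\omega\|w\|^2+\frac{mk^2}{\omega}\|\nabla w\|^2
+\frac m\omega\|G\|^2\Bigr)dt .
\end{equation}

\emph{Step 3: comparison with the energy.}
Each entry in the definition of $m$ controls one term of \eqref{eq:s2}. As
$m\le1$ and $mk^2\le t^{-\alpha}$, the first two terms in the bracket are at
most $C\mathcal E$. For the third term, note that
$k^{-s/q}=(k^{-\gamma})^{1/q-1}\le a^{1/q-1}$. Therefore
\begin{equation}\label{eq:ratio}
m/\omega\le C\min\{1,(a\omega)^{1/q-1}\}.
\end{equation}
Let $\delta\in(0,1)$. At points where $|G|>\delta a\omega$, Lemma~\ref{lem:wp}
and \eqref{eq:ratio} give
\[
|w|\ge c|G|\min\{1,(\delta a\omega)^{1/q-1}\}\ge c_\delta\,|G|\,m/\omega .
\]
At the remaining points, $(m/\omega)G^2\le\delta^2a^2m\omega$. Since $Gw\ge0$
and $|\Omega|=1$, it follows that
\[
\frac m\omega\|G\|^2\le\delta^2a^2m\omega+C_\delta\langle G,w\rangle .
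\]
Choose $\delta$ with $C_1\delta^2\le1/2$. Then \eqref{eq:s2} gives
$a^2I\le C\int\rho\,\mathcal E\,dt$. Together with \eqref{eq:s1}, this proves
\begin{equation}\label{eq:s3}
\int\widetilde m\,\langle h,w\rangle\,dt\ge c_1a^2J(k).
\end{equation}

\emph{Step 4: truncating the weight.}
On $(0,T_*)$ we have $0\le\widetilde m-p\le\sigma t^{-\alpha}$, and this
difference vanishes for $t\ge t_\Lambda=(\sigma/\Lambda)^{1/\alpha}$. By
\eqref{eq:lip} and $t_0\le J(k)$,
\[
\Bigl|\int(\widetilde m-p)\langle h,w\rangle\,dt\Bigr|
\le C\sigma t_\Lambda^{1-\alpha}a^2
=C\Lambda^{1-1/\alpha}t_0\,a^2\le C\Lambda^{1-1/\alpha}a^2J(k).
\]
Fix $\Lambda$ so large that $C\Lambda^{1-1/\alpha}\le c_1/2$. Subtracting from
\eqref{eq:s3} proves \eqref{eq:mono}.

Finally, the left side of \eqref{eq:mono} is at most
$CJ(k)^{1/2}a\|w\|_{L^2(Q_T)}$. Taking $k=a^{-1/\gamma}$ and applying
Lemma~\ref{lem:J} gives \eqref{eq:stab}.
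\end{proof}

For the lower bounds we need estimates in the opposite direction. The nonlinear
term can create low frequencies from oscillating data, so the linear decay
\eqref{eq:F} does not carry over directly. Part (ii) below recovers it in
integrated form.

\begin{lemma}[Decay under strong absorption]\label{lem:abs}
Let $f=f_q$ and $\|\theta\|_{L^\infty}\le a$, where $0<a\le1$.
\begin{enumerate}
\item[(i)] Almost everywhere in $Q_T$,
$|u_\theta(t,x)|\le\min\{a,(C_0at^{-\alpha})^{1/q}\}$, where
$C_0=C_0(\alpha,q)$.
\item[(ii)] For every $\tau\le T$,
$\|u_\theta\|^2_{L^2(Q_\tau)}\le40\|F\theta\|^2_{L^2(Q_\tau)}$.
\item[(iii)] If $a=\kappa k^{-\gamma}$ with $\kappa\le1\le k$, and
$\|A^{-1}\theta\|\le ak^{-2}$, then
$\|u_\theta\|_{L^2(Q_T)}^2\le C\kappa^2k^{-2\gamma}J(k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $u=u_\theta$. For (i), let $y(t)=a\min\{1,(t/t_a)^{-\alpha/q}\}$, with
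$t_a>0$ to be chosen. Then $\D y=a\omega-\omega*|y'|$, and the convolution
vanishes for $t\le t_a$. We have $\int_0^\infty|y'|=a$ and
$|y'(r)|\le\alpha a/(qr)$. Splitting the convolution at $t/2$ gives
\[
(\omega*|y'|)(t)\le a\omega(t/2)+\frac{2\alpha a}{qt}\int_0^{t/2}\omega
=C_0at^{-\alpha},
\]
where $C_0$ does not depend on $t_a$. Choose $t_a^\alpha=C_0a^{1-q}$. Then
$y=\min\{a,(C_0at^{-\alpha})^{1/q}\}$ and $\D y\ge a\omega-y^q$.
Lemma~\ref{lem:energy}(ii) with $\beta(z)=z_+$ yields
\[
\frac12\int_{Q_T}\omega\,(u-y)_+^2
\le\int_{Q_T}\bigl(\omega(\theta-a)+f_q(u)+y^q\bigr)(u-y)_+\le0 .
\]
Hence $u\le y$. Since $f_q$ is odd, also $-u\le y$.

For (ii), let $v=F\theta$, so that $u-v=E*f_q(u)$. Apply
Lemma~\ref{lem:energy}(ii) with $h=0$, $y=0$ and
$\beta(z)=z\min\{1,|z|^{1-q}\}$. It gives
\begin{equation}\label{eq:beta}
\int_{Q_\tau}\sgn(u)|u|^q\,\beta(u-v)\le0 .
\end{equation}
Where $|u|\ge2|v|$, the difference $u-v$ has the sign of $u$ and modulus at
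least $|u|/2$. As $|u|\le1$ by (i), the integrand is then at least
$|u|^q(|u|/2)^{2-q}\ge u^2/4$. Where $|u|<2|v|$, the modulus of the integrand is
at most $(2|v|)^q(3|v|)^{2-q}\le9v^2$, and $u^2/4\le v^2$. In both cases the
integrand is at least $u^2/4-10v^2$. Thus \eqref{eq:beta} implies (ii).

For (iii), the ratio of the third entry in \eqref{eq:profile} to the minimum of
the first two is nonincreasing in $t$. So there is $\tau\in[0,T]$ such that
$m_k$ equals the minimum of the first two entries on $(0,\tau)$, and the third
entry on $(\tau,T)$. On $(0,\tau)$, \eqref{eq:F} gives
$\|F(t)\theta\|\le Cam_k(t)$, and we apply (ii). On $(\tau,T)$, part (i) and
$a^{1/q}\le ak^{-s/q}$ give $\|u(t)\|\le Cam_k(t)$. Altogether
$\|u\|_{L^2(Q_T)}^2\le Ca^2\int_0^Tm_k^2\,dt\le Ca^2J(k)$.
\end{proof}

We apply part (iii) to the following family. Fix a nonzero
$\phi\in C_c^\infty(\Omega)$ with $|\phi|\le1$ and $|\Delta\phi|\le1$, and let
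$\mathcal K=[1/4,3/4]^d$. For $k\ge4$, let $z_1,\dots,z_n$ be the points of
$\mathbb Z^d$ with $(z_j+\Omega)/k\subset\mathcal K$. Then $n\simeq k^d$. For
$b\in\{-1,1\}^n$ and $0<\kappa\le1$, put
\begin{equation}\label{eq:bumps}
\theta_b(x)=-\kappa k^{-\gamma}\sum_{j=1}^nb_j(\Delta\phi)(kx-z_j),
\qquad
A^{-1}\theta_b(x)=\kappa k^{-\gamma-2}\sum_{j=1}^nb_j\phi(kx-z_j).
\end{equation}
The summands have disjoint supports. Hence
$\|\theta_b\|_{H^r}\le C_r\kappa k^{r-\gamma}$ for integers $r\ge0$, and by
interpolation for $r=\gamma$. For all sufficiently small $\kappa$, uniformly in
$k$ and $b$, we conclude that
\begin{equation}\label{eq:family}
\theta_b\in\Theta_\gamma(B),\qquad
\|\theta_b\|\simeq\kappa k^{-\gamma},\qquad
\|u_{\theta_b}\|^2_{L^2(Q_T)}\le C\kappa^2k^{-2\gamma}J(k).
\end{equation}

\begin{rmk}
Take $\theta=\theta_b$ and $\vartheta=0$, and let $k\to\infty$ with $\kappa$
fixed. By \eqref{eq:family}, neither the power nor the logarithm in
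\eqref{eq:stab} can be improved when $f=f_q$. Note also that
Theorem~\ref{thm:mono} uses only the $L^2(0,T;H_0^1)$-regularity of solutions,
whereas the stability argument of \cite{LZJ} passes through $\dot H^3$.
\end{rmk}

\section{Upper and lower bounds for the recovery rate}\label{sec:bounds}

Let $k=k_N$, and define $p_k$ and $\Phi_k$ by \eqref{eq:Phi}, with $\Lambda$
from Theorem~\ref{thm:mono}. For $h\in C(\overline\Omega)$, the statistic
\[
\widehat\Phi(h)=\frac TN\sum_{i=1}^NY_i\,p_k(t_i)\,h(x_i)
\]
has mean $\langle\Phi_k(\theta),h\rangle$ under $\PP^N_\theta$. Following the
principle of \cite{JN}, we let $\widehat\theta_N\in\Theta_\gamma(B)$ solve the
variational inequality
\begin{equation}\label{eq:VI}
\langle\Phi_k(\widehat\theta_N),\widehat\theta_N-\vartheta\rangle
\le\widehat\Phi(\widehat\theta_N-\vartheta)
\qquad\text{for all }\vartheta\in\Theta_\gamma(B).
\end{equation}

\begin{theorem}[Upper bound]\label{thm:upper}
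Let $\gamma>d/2$ and let $f$ satisfy Assumption~\ref{ass}. Then \eqref{eq:VI}
has a measurable solution. Every such solution satisfies, for $0\le\xi<\gamma$
and $N\ge3$,
\[
\sup_{\theta_0\in\Theta_\gamma(B)}
\Bigl(\EE_{\theta_0}\|\widehat\theta_N-\theta_0\|_{H^\xi}^2\Bigr)^{1/2}
\le C\bigl(N\log^\iota N\bigr)^{-\frac{\gamma-\xi}{2\gamma+2\mu+d}} .
\]
The constant depends on $f$ only through $q$ and $L$.
\end{theorem}

\begin{proof}
Fix $\gamma'\in(d/2,\gamma)$. The set $\Theta_\gamma(B)$ is compact and convex
in $H^{\gamma'}$. Let $g(\theta)\in H^{\gamma'}$ represent the bounded
functional $h\mapsto\langle\Phi_k(\theta),h\rangle-\widehat\Phi(h)$. By
\eqref{eq:lip}, $g$ is continuous. Let $P$ be the metric projection onto
$\Theta_\gamma(B)$ in $H^{\gamma'}$. Schauder's theorem gives a fixed point of
$\theta\mapsto P(\theta-g(\theta))$, and such a point solves \eqref{eq:VI}. The
solutions are thus the minimizers of the nonnegative function
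$\theta\mapsto\sup_{\vartheta\in\Theta_\gamma(B)}
(g(\theta),\theta-\vartheta)_{H^{\gamma'}}$. This function is continuous on a
compact metric space and measurable in the data, so it has a measurable
minimizer.

Let $Z(h)=\widehat\Phi(h)-\langle\Phi_k(\theta_0),h\rangle$. This is integration
against a random finite signed measure on $\Omega$. Write
$\widehat Z(\zeta)=Z(e^{\mathrm i\zeta\cdot x})$ for $\zeta\in\RR^d$. By
independence,
\[
\EE_{\theta_0}|\widehat Z(\zeta)|^2
\le\frac TN\int_0^{T_*}p_k(t)^2\bigl(1+\|u_{\theta_0}(t)\|^2\bigr)dt
\le\frac{CJ(k)}N .
\]
For the last step, write the nonincreasing function $p_k^2$ as a mixture of
indicators of intervals $(0,\tau)$, apply \eqref{eq:lip} with $\vartheta=0$, and
use $p_k\le\Lambda m_k$. Since $2\gamma>d$, it follows that
\[
V^2:=\int_{\RR^d}\frac{|\widehat Z(\zeta)|^2}{1+|\zeta/k|^{2\gamma}}\,d\zeta
\qquad\text{satisfies}\qquad
\EE_{\theta_0}V^2\le\frac{Ck^dJ(k)}N .
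\]
Extend $h\in H^\gamma(\Omega)$ to $\RR^d$. Fourier inversion and the
Cauchy--Schwarz inequality give, simultaneously for all such $h$,
\begin{equation}\label{eq:noise}
|Z(h)|\le CV\bigl(\|h\|+k^{-\gamma}\|h\|_{H^\gamma}\bigr).
\end{equation}

Now take $h=\widehat\theta_N-\theta_0$, so that $\|h\|_{H^\gamma}\le2B$. Suppose
that $\|h\|\ge k^{-\gamma}$. Then Theorem~\ref{thm:mono}, inequality
\eqref{eq:VI} with $\vartheta=\theta_0$, and \eqref{eq:noise} give
\[
cJ(k)\|h\|^2\le\langle\Phi_k(\widehat\theta_N)-\Phi_k(\theta_0),h\rangle
\le Z(h)\le CV\|h\| .
\]
In all cases, therefore, $\|h\|\le\max\{k^{-\gamma},CV/J(k)\}$. By
Lemma~\ref{lem:J},
\[
\EE_{\theta_0}\|h\|^2\le k^{-2\gamma}+\frac{Ck^d}{NJ(k)}\le Ck^{-2\gamma}.
\]
The interpolation inequality
$\|h\|_{H^\xi}\le C\|h\|^{1-\xi/\gamma}(2B)^{\xi/\gamma}$ and Jensen's
inequality give $\EE_{\theta_0}\|h\|_{H^\xi}^2\le Ck^{-2(\gamma-\xi)}$, which is
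the claim.
\end{proof}

For the pure absorption law, no estimator does better.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $f=f_q$, $\gamma>d/2$ and $0\le\xi<\gamma$. For every $\epsilon\in(0,1)$
there is $c_\epsilon>0$ such that
\[
\liminf_{N\to\infty}\ \inf_{\widetilde\theta_N}\
\sup_{\theta\in\Theta_\gamma(B)}
\PP_\theta^N\Bigl(\|\widetilde\theta_N-\theta\|_{H^\xi}\ge
c_\epsilon\bigl(N\log^\iota N\bigr)^{-\frac{\gamma-\xi}{2\gamma+2\mu+d}}\Bigr)
\ge1-\epsilon ,
\]
where $\widetilde\theta_N$ ranges over all estimators. The bound remains true if
the supremum is restricted to smooth functions supported in $\mathcal K$.
\end{theorem}

\begin{proof}
Use the family \eqref{eq:bumps} with $k=k_N$. For $n\ge8$, the
Varshamov--Gilbert lemma \cite[Lemma~2.9]{Tsybakov} provides $M\ge2^{n/8}$ sign
vectors, any two of which differ in at least $n/8$ coordinates. For two distinct
such vectors, $h=\theta_b-\theta_{b'}$ satisfies
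\[
\|h\|\ge c\kappa k^{-\gamma},\qquad
\|h\|_{H^{-2}(\RR^d)}\le C\kappa k^{-\gamma-2}.
\]
The second bound holds because, by \eqref{eq:bumps}, $h$ is the Laplacian of a
function supported in $\mathcal K$ and bounded by $2\kappa k^{-\gamma-2}$.
H\"older's inequality on the Fourier side gives
\[
\|h\|^{\xi+2}\le\|h\|_{H^{-2}(\RR^d)}^{\xi}\|h\|_{H^\xi(\RR^d)}^2 .
\]
On functions supported in $\mathcal K$, the norms of $H^\xi(\RR^d)$ and
$H^\xi(\Omega)$ are equivalent. Hence
\begin{equation}\label{eq:sep}
\|\theta_b-\theta_{b'}\|_{H^\xi(\Omega)}\ge c_2\kappa k^{-(\gamma-\xi)} .
\end{equation}

By \eqref{eq:KL}, \eqref{eq:family} and Lemma~\ref{lem:J},
\[
\mathrm{KL}(\PP^N_{\theta_b},\PP_0^N)\le C\kappa^2Nk^{-2\gamma}J(k)
\le C\kappa^2k^d\le\epsilon\log M ,
\]
provided $\kappa=\kappa(\epsilon)$ is small. If $b$ is drawn uniformly from the
$M$ vectors, the mutual information between $b$ and $D_N$ is at most the average
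of these divergences. By Fano's inequality, any rule for identifying $b$ then
has average error probability at least $1-\epsilon-\log2/\log M$. An estimator
with error less than half the separation \eqref{eq:sep} identifies $b$. Since
$M\to\infty$, the theorem follows with $c_\epsilon=c_2\kappa/2$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} identify the minimax rate for
$f_q$. For $L\ge2$, this is also the worst minimax rate among all $f$ satisfying
Assumption~\ref{ass}. The case $q=1$ serves as a benchmark, which we call the
Lipschitz rate. There $\mu=\min\{2,1/\alpha\}$, and $\iota=1$ only for
$\alpha=1/2$. Define
\[
\nu=1+\frac{1-q}{\max\{2\alpha,q\}}
=\min\Bigl\{\frac1q,\ 1+\frac{1-q}{2\alpha}\Bigr\}.
\]

\begin{corollary}[Threshold and saturation]\label{cor}
Let $f=f_q$ with $q<1$, and let $\gamma>d/2$ and $0\le\xi<\gamma$. The minimax
rate has the order of the Lipschitz rate if and only if
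\[
\gamma(1-q)\le2\quad(\alpha>\tfrac12),\qquad
\gamma(1-q)<2\quad(\alpha=\tfrac12),\qquad
\gamma(1-q)\le2q\quad(\alpha<\tfrac12).
\]
For $\gamma(1-q)\ge2$, the exponent of the rate is
$(\gamma-\xi)/(2\nu\gamma+d)$. As $\gamma\to\infty$, it increases to
$1/(2\nu)<1/2$.
\end{corollary}

\begin{proof}
Compare the values of $\mu$ and $\iota$ in Table~\ref{tab} with those in its
first column, which are the Lipschitz values. In the last column,
$\gamma+\mu=\nu\gamma$.
\end{proof}

A minimax lower bound does not exclude faster convergence at one fixed truth,
and \cite[Theorem~2]{LZJ} concerns a fixed truth. Our last result shows that the
barrier $1/(2\nu)$ also applies to Gaussian posteriors at $\theta_0=0$, unless
the prior itself collapses to zero at the rate in question.

\begin{theorem}[Lower bound for Gaussian posteriors]\label{thm:post}
Let $f=f_q$. Let $W$ be a centred Gaussian random element of
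$C(\overline\Omega)$ that is not almost surely zero, and let $\Pi_N$ be the law
of $\varsigma_NW$, where $\varsigma_N>0$. If $\eta>1/(2\nu)$ and
$N^\eta\varsigma_N\to\infty$, then for every $C_2>0$,
\[
\EE_0\,\Pi_N\bigl(\|\theta\|_{L^\infty}\le C_2N^{-\eta}\bigm|D_N\bigr)\to0 .
\]
\end{theorem}

\begin{proof}
As $f_q$ is decreasing, Lemma~\ref{lem:energy}(i) shows that
$\theta\mapsto u_\theta$ is Lipschitz from $L^2(\Omega)$ to $L^2(Q_T)$. It
therefore has a jointly measurable version, and the posterior is well defined.

Let $U_r$ be the closed centred ball of radius $r$ in $C(\overline\Omega)$. Fix
an integer $n\ge1$, and put $r=C_2N^{-\eta}$ and $r'=(3n+1)r$. Choose $g$ in the
Cameron--Martin space $\mathcal H$ of $W$ with $\|g\|_{L^\infty}=1$. The sets
$U_r+3jrg$, $1\le j\le n$, are disjoint subsets of $U_{r'}$. Centred balls have
positive Gaussian measure, and the Cameron--Martin formula gives, by symmetry of
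$U_r$ (see \cite[Section~2.6]{GN}),
\[
\Pi_N(U_r+3jrg)\ge
\exp\Bigl(-\frac{9j^2r^2\|g\|_{\mathcal H}^2}{2\varsigma_N^2}\Bigr)\Pi_N(U_r).
\]
Since $r/\varsigma_N\to0$, we have $\Pi_N(U_{r'})\ge\frac n2\Pi_N(U_r)$ for
large $N$.

Integrating Lemma~\ref{lem:abs}(i) gives
$\|u_\theta\|^2_{L^2(Q_T)}\le Ca^{2\nu}\log(e/a)$ for $\theta\in U_a$, $a\le1$.
As $2\nu\eta>1$, the divergence \eqref{eq:KL} tends to zero uniformly on
$U_{r'}$. By Pinsker's inequality,
\[
\sup_{\theta\in U_{r'}}\EE_0\bigl|e^{\ell_N(\theta)-\ell_N(0)}-1\bigr|\to0 .
\]
Fubini's theorem and Markov's inequality now show that
$\int e^{\ell_N(\theta)-\ell_N(0)}d\Pi_N\ge\frac12\Pi_N(U_{r'})$ with
$\PP^N_0$-probability tending to one. The same integral over $U_r$ has
expectation $\Pi_N(U_r)$. Hence $\limsup_N\EE_0\Pi_N(U_r\mid D_N)\le4/n$, and
$n$ is arbitrary.
\end{proof}

\begin{rmk}[The contraction rate of \cite{LZJ} does not extend]
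The prior of \cite{LZJ} has the form required in Theorem~\ref{thm:post}, with
$\varsigma_N=N^{-d/(4\gamma+4+2d)}$. Fix $\xi>d/2$, so that $H^\xi$ embeds in
$L^\infty$. The exponent $\eta_0$ in \eqref{eq:LZJ} tends to $1/3$ as
$\bar\gamma\to\infty$. On the other hand, $1/(2\nu)<1/3$ exactly when $q<2/3$
and $\alpha<1-q$. For such $q$ and $\alpha$, $f=f_q$ and large $\bar\gamma$, the
posterior mass of every $H^\xi$-ball of radius $CN^{-\eta_0}$ around the truth
$\theta_0=0$ thus tends to zero. A concrete case is
\[
d=1,\quad q=\tfrac12,\quad\alpha=\tfrac14,\quad\gamma=12,\quad\bar\gamma=11,
\quad\xi=1,\qquad\text{where }\ \eta_0=\tfrac{65}{243}>\tfrac14=\tfrac1{2\nu}.
\]
This is consistent with \cite{LZJ}, whose hypotheses exclude $f_q$ for $q<1$. It
shows that those hypotheses cannot be replaced by monotonicity and H\"older
continuity.
\end{rmk}

\begin{rmk}[Scope]
The question of matching bounds was raised in \cite[Remark~2]{LZJ}.
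Theorems~\ref{thm:upper} and~\ref{thm:lower} give matching minimax bounds for
$f_q$, for every $q\in(0,1]$ and $0\le\xi<\gamma$. Every entry of
Table~\ref{tab} exceeds $1$, so the rate is always polynomially slower than the
lower bound $N^{-(\gamma-\xi)/(2\gamma+2+d)}$ of \cite{LZJ}. Other
nonlinearities satisfying Assumption~\ref{ass} may allow faster rates than
$f_q$. Our estimator is not Bayesian, and it uses the values of $\gamma$ and
$B$. We have not determined whether a Gaussian posterior attains the minimax
rate when $q<1$, nor the rate for losses with $\xi<0$.
\end{rmk}

\end{document}
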